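\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\Part}[1]{\medskip\noindent{\boldmath $#1^{0}$}\;}
\newcommand{\Case}[1]{\smallskip\noindent{\bf\boldmath $#1$)}\;}

\begin{document}

\title{Undecidable inequalities for cosine sums and\\ the step for extremes in the Remez algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a finite list of real algebraic numbers $\lambda_j,\mu_j$ such that no algorithm decides, for given rational $c_j$, whether $\sum_j c_j\cos(\lambda_jx+\mu_jx^2)\geq 1/x$ for all $x\geq1$. With a suitable list, the same holds when $x^2$ is replaced by $x^{\rho}$ for any $\rho>1$, and $1/x$ by $x^{-\gamma}$ for any rational $\gamma>0$. For quadratic phases and $\gamma=0$ the problem is decidable. We deduce that no algorithm decides whether a given polynomial is exactly the minimax approximation of a given elementary function on $[0,1]$. The functions used for this have any prescribed finite smoothness and are analytic on $(0,1]$. This strengthens a theorem of Banjac, Makragi\'c and Male\v sevi\'c on the Remez algorithm.
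\end{abstract}

\medskip
The subject of this article is the undecidability theorem for the Remez algorithm in \cite[Theorem~2.1]{BMM}. We prove it for a much smaller class of functions, and without its assumption on the way in which the extremes are searched for.

\section{Mathematical fundamentals of the reduction}

Let $g:[a,b]\longrightarrow\R$ be continuous. The method of \cite{Malesevic,BMM} proves the inequality $g>0$ by exhibiting a polynomial $P$ and a number $\delta>0$ such that, on $[a,b]$,
\begin{equation}
\label{Cert}
|\,g(x)-P(x)\,|\leq\delta \qquad\mbox{and}\qquad P(x)>\delta .
\end{equation}
For $P$ one takes the {\it minimax polynomial}, which minimizes $\max|g-P|$ among the polynomials of degree at most $n$. It has the following classical characterization \cite{Cheney}.

\begin{proposition}[Chebyshev]
\label{Cheb}
A polynomial $P$ of degree at most $n$ is the minimax polynomial of $g$ if and only if $g-P$ takes the values $\pm\max|g-P|$, with alternating signs, at $n+2$ points of $[a,b]$.
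\end{proposition}

One iteration of the Remez algorithm starts from $n+2$ reference points and finds the polynomial $P$ whose errors at these points have equal size and alternating signs. It then looks for the extremes of $P-g$, in order to stop or to change the reference. As in \cite{BMM}, we call the second part {\it the step for extremes}.

\medskip
Our source of undecidability is the negative solution of Hilbert's tenth problem \cite{Matiyasevich}.

\begin{proposition}[Davis, Putnam, Robinson, Matiyasevich]
\label{DPRM}
There are a non-recursive set $\HH$ of positive integers and a polynomial $\Pi\in\Z[y_1,\ldots,y_\ell]$ such that a positive integer $z$ belongs to $\HH$ if and only if $\Pi(z,y_2,\ldots,y_\ell)=0$ is solvable in integers.
\end{proposition}

We fix $\HH$, $\Pi$ and $\ell$ for the whole article. The notation $A\ll B$ means $A=O(B)$, and $A\asymp B$ means $A\ll B\ll A$. We also need a theorem on Diophantine approximation \cite[Chapter~VI]{Schmidt}.

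\begin{proposition}[Schmidt]
\label{Sch}
Let $\alpha_1,\ldots,\alpha_r$, $r\geq2$, be real algebraic numbers which are linearly independent over $\Q$, and let $\mathcal L(q)=\sum_i q_i\alpha_i$. For each $\varepsilon>0$ we have $|\mathcal L(q)|\gg\|q\|^{1-r-\varepsilon}$ for all non-zero $q\in\Z^r$.
\end{proposition}

A standard transference argument gives the form in which it will be used.

\begin{proposition}
\label{Transfer}
Let $\mathcal L$ be as in Proposition~{\rm\ref{Sch}} and let $t_0>0$. For all $B\geq1$ and $|t|\leq t_0$ there is $q\in\Z^r$ with
$$
\|q\|\ll B \qquad\mbox{and}\qquad |\mathcal L(q)-t|\ll B^{2-r}.
$$
The implied constants depend only on $\mathcal L$ and $t_0$.
\end{proposition}

\Proof
Put $\varepsilon=1/r$ and $Q=B^{1/(1+\varepsilon)}$. Let $\sigma_1\leq\ldots\leq\sigma_r$ be the successive minima of the convex body
$$
\Omega=\{\,q\in\R^r:\ |q_i|\leq Q\ \,(i<r),\ \ |\mathcal L(q)|\leq Q^{1-r}\,\},
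$$
whose volume does not depend on $Q$. A non-zero integer point of $\sigma_1\Omega$ has norm $\ll\sigma_1Q$. Proposition~\ref{Sch} therefore gives $\sigma_1Q^{1-r}\gg(\sigma_1Q)^{1-r-\varepsilon}$, whence $\sigma_1\gg Q^{-\varepsilon/r}$. By Minkowski's second theorem, $\sigma_r\ll\sigma_1^{1-r}\ll Q^{\varepsilon}$.

Every point of $\R^r$ lies in $\Z^r+r\sigma_r\Omega$. Applying this to $(0,\ldots,0,t/\alpha_r)$, we get $q\in\Z^r$ with $\|q\|\ll Q^{1+\varepsilon}=B$ and $|\mathcal L(q)-t|\ll Q^{1-r+\varepsilon}\leq B^{2-r}$. $\Box$

\section{Undecidability of inequalities and of the step for extremes}

Theorem~2.1 of \cite{BMM} states that the step for extremes leads to an undecidable problem, provided that the extremes are sought as zeros of the first derivative. It is deduced from the theorem of P.\,S.~Wang \cite{Wang}, which continues the work of D.~Richardson \cite{Richardson}; see also \cite[Section~9]{Poonen}. Wang's theorem concerns zeros, on the whole real line, of functions built from the rationals, $\pi$, $x$ and the sine by addition, multiplication and composition.

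The strongest refinement known to us is due to M.~Laczkovich \cite{Laczkovich}. He proved that the existence of a zero, or of a positive value, is undecidable in the ring generated by
\begin{equation}
\label{Lac}
\Z,\qquad x,\qquad \sin x^n,\qquad \sin(x\sin x^n)\qquad(n=1,2,\ldots).
\end{equation}
On the other side, zeros and inequalities are decidable in $\Q[x,\sin x,\cos x]$, by \cite{CLXZZ}. For linear phases with arbitrary algebraic frequencies, the existence of a zero is a case of the continuous Skolem problem, for which \cite{COW} gives Diophantine hardness but not undecidability.

We show that neither nested sines nor phases of high degree are needed. It is enough to compare a cosine sum, with a fixed list of slightly non-linear phases, with a power of $x$.

\begin{theorem}
\label{Main}
Let $\gamma>0$ be rational. Let $h:[1,\infty)\longrightarrow\R$ be continuous, and suppose that there are $\eta>0$ and $m>0$ such that, for all large $x$, $h$ is differentiable and
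$$
h'(x)\geq x^{\eta},\qquad h(x)\leq x^m .
$$
Then there are real algebraic numbers $\lambda_j,\mu_j$ $(1\leq j\leq J)$, and rational numbers $c_j(z)$ computable from the positive integer $z$, such that the functions
\begin{equation}
\label{Sum}
T_z(x)=\sum_{j=1}^{J}c_j(z)\cos\big(\lambda_jx+\mu_jh(x)\big)
\end{equation}
satisfy $T_z(1)>1$ and have the following properties$\,:$

\smallskip
\noindent
{\boldmath $(i)$}\; if $z\notin\HH$, then $T_z(x)>x^{-\gamma}$ for all $x\geq1;$

\smallskip
\noindent
{\boldmath $(ii)$} if $z\in\HH$, then $\liminf\limits_{x\rightarrow\infty}x^{\gamma}\,T_z(x)<1$.

\smallskip
\noindent
Consequently, for rational linear combinations $T$ of these $J$ fixed cosines, each of the following is undecidable$\,:$ whether $T(x)\geq x^{-\gamma}$ for all $x\geq1;$ whether this holds for all sufficiently large $x;$ and whether $T(x)=x^{-\gamma}$ for some $x\geq1$.
\end{theorem}

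\Proof
By a {\it cosine sum} we mean a finite rational linear combination of functions $\cos(\lambda x+\mu h(x))$ with real algebraic $\lambda,\mu$. The idea is to approximate $x/2\pi$ and $h(x)/2\pi$ by algebraic integers $u$ and $v$ whose other conjugates are small. These conjugates can be read off from sines and cosines. A small value of our sum will force $u$ to be a unit, and certain coordinates of $v/u^m$ to solve $\Pi=0$.

In the Appendix we construct positive integers $s,f$ and cosine sums $S$ and $W_z$. For a sufficiently large integer $L$, independent of $z$, they have the following properties. Each is proved in the part of the Appendix with the same number.

\Part{1} $S(x)>1/(Lx)$ for all $x\geq1$.

\Part{2} $W_z\geq0$, and $W_z=W^{(0)}+z^{-1}W^{(1)}+z^{-2}W^{(2)}$ for three fixed cosine sums $W^{(i)}$.

\Part{3} If $W_z(x)\leq x^{-\gamma}$ for some $x\geq Lz^f$, then $z\in\HH$.

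\Part{4} If $z\in\HH$, then there is a sequence $x\rightarrow\infty$ along which $\limsup x^{\gamma}W_z(x)<1$ and $x^{\gamma}S(x)^{s+1}\rightarrow0$.

\medskip
\noindent
Put
$$
T_z=W_z+\big(L^2z^fS\big)^{s+1}.
$$
By $2^0$, this has the form (\ref{Sum}) with a fixed list of phases and computable coefficients. By $1^0$ and $2^0$, we have $T_z>1$ on $[1,Lz^f]$. Hence $(i)$ follows from $3^0$, and $(ii)$ follows from $4^0$. An answer to any of the three questions for $T_z$ decides whether $z\in\HH$; for the third one we use the intermediate value theorem. $\Box$

\begin{remark}
The theorem applies to $h(x)=x^{\rho}$ for every $\rho>1$. For $\rho=2$ and $\gamma=1$ it shows that zeros and non-negativity on $[1,\infty)$ are undecidable for the functions
\begin{equation}
\label{Special}
x\sum_{j=1}^{J}c_j\cos(\lambda_jx+\mu_jx^2)-1,\qquad c_j\in\Q .
\end{equation}
Our $\lambda_j,\mu_j$ lie in a field $\Q(\cos(2\pi/p))$, so these functions belong to Wang's class. In contrast with {\rm(\ref{Lac})}, there is no nesting, the phases are quadratic, and $x$ occurs only once outside the cosines. The frequencies, however, are irrational, so {\rm(\ref{Special})} is not a subclass of {\rm(\ref{Lac})}.
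\end{remark}

\begin{remark}
Forcing integrality by sums of squares of sines goes back to {\rm\cite{Richardson}}. Units were used for simultaneous approximation of algebraic numbers by Peck {\rm\cite{Peck}}. Recovering the conjugates of a Pisot unit from fractional parts is an idea from the theory of generalized polynomials {\rm\cite{AK,BK}}, where the integer part is available as an operation.
\end{remark}

The next statement shows that, for $h(x)=x^2$, Theorem~\ref{Main} fails for $\gamma=0$, and that for $\gamma<2$ it needs irrational frequencies.

\begin{theorem}
\label{Sharp}
Let $T(x)=\sum_jc_j\cos(\lambda_jx+\mu_jx^2)$ be given, with rational $c_j$ and real algebraic $\lambda_j,\mu_j$.

\smallskip
\noindent
{\boldmath $(i)$}\; It is decidable whether $T(x)\geq1$ for all $x\geq1$.

\smallskip
\noindent
{\boldmath $(ii)$} If $0<\gamma<2$ and all $\lambda_j,\mu_j$ are rational, it is decidable whether $T(x)\geq x^{-\gamma}$ for all sufficiently large $x$.
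\end{theorem}

\Proof
$(i)$ We use the known combination of the theorems of Weyl and Tarski, cf.~\cite{Laczkovich}. Compute $\Z$-bases $(\alpha_i)$ and $(\beta_i)$ of the groups generated by the $\lambda_j$ and by the $\mu_j$. Then $T(x)=\Phi\big((\alpha_ix),(\beta_ix^2)\big)$ for a trigonometric polynomial $\Phi$ with rational coefficients on a torus. Every non-trivial integer combination of the $\alpha_ix$ and $\beta_ix^2$ is a non-constant polynomial. By Weyl's criterion, the curve is dense in the torus. Thus $\inf_{x\geq1}T(x)=\min\Phi$, and Tarski's algorithm decides whether $\min\Phi\geq1$.

$(ii)$ Write $T(x)=\Phi(x/N,x^2/N)$, where $N$ is a common denominator of the frequencies. If $\min\Phi>0$, the inequality holds for large $x$. Otherwise let $(a,b)$ be a minimum point of $\Phi$. Take a large $x$ with $x/N\equiv a \pmod{2\pi}$, and change it by $O(1/x)$ so that $x^2/N\equiv b\pmod{2\pi}$. The gradient of $\Phi$ vanishes at $(a,b)$, so $T(x)\leq\min\Phi+O(x^{-2})<x^{-\gamma}$. It therefore suffices to decide whether $\min\Phi>0$. $\Box$

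\medskip
We now return to the Remez algorithm, which works on a segment. Take the pairs $(\lambda_j,\mu_j)$ of (\ref{Special}), together with $(0,0)$. Let $\mathcal C_k$ be the class of $k$ times continuously differentiable functions on $[0,1]$ which, for $t>0$, have the form
$$
\sum_j\Big(A_j(t)\cos\varphi_j(t)+B_j(t)\sin\varphi_j(t)\Big),
\qquad
\varphi_j(t)=\frac{\lambda_j}{t}+\frac{\mu_j}{t^2},
$$
where $A_j,B_j$ are polynomials with real algebraic coefficients.

\begin{theorem}
\label{Remez}
Fix $n\geq0$ and $k\geq1$, and let $P$ be the constant polynomial $2$. From $z$ one can compute positive functions $g_z,\bar g_z\in\mathcal C_k$ for which the following are equivalent$\,:$

\smallskip
\noindent
{\boldmath $(a)$} $z\notin\HH;$

\noindent
{\boldmath $(b)$} $|\,g_z-P\,|\leq1$ on $[0,1];$

\noindent
{\boldmath $(c)$} $P$ is the minimax polynomial of degree at most $n$ of $g_z$ on $[0,1];$

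\noindent
{\boldmath $(d)$} $(P-\bar g_z)'$ has no zero in $(0,1);$

\noindent
{\boldmath $(e)$} $P-\bar g_z$ has no local extreme in $(0,1)$.

\smallskip
\noindent
Thus each of $(b)$--$(e)$ is undecidable. Moreover, $g_z(t_i)-P(t_i)=(-1)^i$ at points $0=t_0<\ldots<t_{n+1}=1$ which do not depend on $z$.
\end{theorem}

\Proof
Take $T_z$ for $h(x)=x^2$ and $\gamma=1$. Put $N=3k+1$ and
$$
F(t)=t^N\big(T_z(1/t)-t\big),\qquad F(0)=0 .
$$
The $\nu$-th derivative of $t^a\exp(\mathrm i\varphi_j(t))$ is $O(t^{a-3\nu})$. Hence such a term is of class $C^k$ on $[0,1]$ when $a\geq N$, and $F\in\mathcal C_k$. We always have $F(1)>0$. If $z\notin\HH$, then $F>0$ on $(0,1]$. If $z\in\HH$, there is $c>0$ such that
\begin{equation}
\label{Dip}
F(t)\leq-c\,t^{N+1}\quad\mbox{for arbitrarily small } t>0 .
\end{equation}

Let $Q(t)$ be the Chebyshev polynomial of degree $n+1$ evaluated at $1-2t^{N+2}$. Then $|Q|\leq1$ on $[0,1]$, and $Q(t_i)=(-1)^i$ at points $0=t_0<\ldots<t_{n+1}=1$. The polynomial $B=(1-Q^2)/t^{N+2}$ is non-negative on $[0,1]$, and $B(0)=4(n+1)^2$. From the coefficients, compute a rational $\varepsilon>0$ with $\varepsilon|BF|\leq1$ on $[0,1]$. Put
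$$
g_z=1+(1+Q)(1-\varepsilon BF),\qquad\mbox{so that}\qquad g_z-P=Q-\varepsilon(1+Q)BF .
$$
Then $g_z\geq1$. Since $BF$ vanishes at each $t_i$, we have $g_z(t_i)-P(t_i)=(-1)^i$.

If $z\notin\HH$, then $-1\leq g_z-P\leq Q\leq1$. This is $(b)$, and $(c)$ follows from Proposition~\ref{Cheb}. If $z\in\HH$, then (\ref{Dip}) and $Q=1+O(t^{N+2})$ give $\max(g_z-P)>1$, while $\min(g_z-P)=-1$. So $(b)$ fails. So does $(c)$, because adding a small positive constant to $P$ reduces the error.

To construct $\bar g_z$ we integrate $F$ approximately. For $\varphi=\lambda/t+\mu/t^2$ we have
\begin{align*}
\big(t^{a+3}\exp(\mathrm i\varphi)\big)'&=\big(-2\mathrm i\mu t^a-\mathrm i\lambda t^{a+1}+(a+3)t^{a+2}\big)\exp(\mathrm i\varphi)&&(\mu\neq0),\\
\big(t^{a+2}\exp(\mathrm i\varphi)\big)'&=\big(-\mathrm i\lambda t^a+(a+2)t^{a+1}\big)\exp(\mathrm i\varphi)&&(\mu=0,\ \lambda\neq0).
\end{align*}
We use these formulas with $a=N$ and then with $a=N+1$, take real parts, and integrate the polynomial terms of $F$ exactly. This computes $G\in\mathcal C_k$ and an integer $L_1$ with $|G'-F|\leq L_1t^{N+2}$ on $[0,1]$. The function $G_1=G+L_1t^{N+3}$ satisfies
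$$
F\leq G_1'\leq F+(N+4)L_1t^{N+2}.
$$
Compute an integer $L_2>\max|G_1|$ and put $\bar g_z=L_2-G_1$, so that $(P-\bar g_z)'=G_1'$.

If $z\notin\HH$, then $G_1'>0$ on $(0,1]$, which gives $(d)$ and $(e)$. If $z\in\HH$, then by (\ref{Dip}) there is $t\in(0,1)$ with $G_1'(t)<0<G_1'(1)$. The minimum of $G_1$ on $[t,1]$ is then attained at an interior point, so $(d)$ and $(e)$ fail. $\Box$

\begin{remark}
Part $(d)$ gives Theorem~$2.1$ of {\rm\cite{BMM}} on a segment and within the class $\mathcal C_k$. Parts $(b)$, $(c)$ and $(e)$ remove its assumption on the method of search. Indeed, from the reference $t_0,\ldots,t_{n+1}$ the Remez algorithm for $g_z$ produces $P$, and no procedure decides whether $P$ is already the exact solution. Nor can one decide whether {\rm(\ref{Cert})} holds for $g_z$, $P$ and $\delta=1$.

These are statements about exact answers; the maximum of $|g_z-P|$ can still be computed to any given accuracy. The proof uses the oscillation at $t=0$, and we claim nothing for functions analytic on the closed segment.
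\end{remark}

Our argument needs $h$ to grow faster than $x$, and it does not settle the following case of the continuous Skolem problem.

\begin{problem}
Given rational $c_j$ and real algebraic $\lambda_j$, is it decidable whether the equation $\sum_jc_j\cos\lambda_jx=1/x$ has a solution $x\geq1$?
\end{problem}

\section*{The Appendix}

We prove the statements $1^0$--$4^0$ from the proof of Theorem~\ref{Main}. Unless stated otherwise, implied constants depend only on $\Pi$, $h$, $\gamma$ and the objects fixed below. They do not depend on $x$, on $z$, or on the integer $M$ introduced in $2^0$.

\Part{1} {\bf The field and the function \boldmath$S$.}
We may assume that $m$ is an odd integer. Note that $h(x)=O(x^m)$ on $[1,\infty)$. Let $\Pi^*(y_0,\ldots,y_\ell)$ be an integer form of degree $\Delta\geq2$ with $\Pi^*(1,y_1,\ldots,y_\ell)=\Pi(y_1,\ldots,y_\ell)$. Choose first $e$ and then $f$, both congruent to $1$ modulo twice the denominator of $\gamma$, such that
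\begin{equation}
\label{Par}
e\geq\ell+4,\qquad e\eta>m(\ell+3)+2,\qquad \gamma(f-2)\geq4b+2,\quad\mbox{where } b=\Delta m^2e .
\end{equation}
Put
$$
d=ef,\qquad D=d-1,\qquad s=\gamma D/2,\qquad w=x^{-1/D}.
$$
Then $s$ is an integer, $s>me$, and $x^{-\gamma}=w^{2s}$.

Take a prime $p\equiv1\pmod{2d}$ and let $\xi=2\cos(2\pi/p)$. The field $\Q(\xi)$ has a totally real cyclic subfield $K$ of degree $d$. Let $\tau$ generate its Galois group, and write $\alpha^{(i)}=\tau^i(\alpha)$ for $i\in\Z/d\Z$. Let $F$ be the fixed field of $\tau^f$, so that $[F:\Q]=f$ and $[K:F]=e$.

By Steinitz's theorem, the $\OO_F$-module $\OO_K$ has a free direct summand of rank $e-1$. Hence there is a surjective $\OO_F$-linear map
$$
\phi=(\phi_0,\ldots,\phi_\ell):\OO_K\longrightarrow\OO_F^{\,\ell+1}.
$$
We write $\phi_j(c)=\Tr_{K/F}(\beta_jc)$ with $\beta_j\in K$. The kernel $\Lambda$ of $\phi$ is a free abelian group of rank $r=f(e-\ell-1)$.

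Let $\omega_1=1,\omega_2,\ldots,\omega_d$ be a $\Z$-basis of $\OO_K$, and let $(\omega_j^*)$ be the dual basis for $\Tr_{K/\Q}$. For real $y$ write
$$
\omega_j^*y=2\pi k_j(y)+\theta_j(y),\qquad k_j(y)\in\Z,\quad-\pi\leq\theta_j(y)<\pi,
$$
and define
$$
\langle y\rangle=\sum_jk_j(y)\,\omega_j\in\OO_K,\qquad
S(y)=\sum_j\big(2-2\cos(\omega_j^*y)\big)\asymp\sum_j\theta_j(y)^2 .
$$
By duality, $\sum_j\omega_j^*\omega_j^{(i)}$ equals $1$ for $i=0$ and $0$ for $i\neq0$. Therefore
\begin{equation}
\label{Conj}
2\pi\langle y\rangle=y+O(1),\qquad
2\pi\langle y\rangle^{(i)}=-\sum_j\omega_j^{(i)}\theta_j(y)\quad(i\neq0).
\end{equation}
Conversely, suppose that $\alpha\in\OO_K$ satisfies $|y-2\pi\alpha|\leq\varepsilon$ and $|\alpha^{(i)}|\leq\varepsilon$ for all $i\neq0$. Then $\omega_j^*y-2\pi\Tr_{K/\Q}(\omega_j^*\alpha)\ll\varepsilon$. So, for small $\varepsilon$,
\begin{equation}
\label{Conv}
\langle y\rangle=\alpha\qquad\mbox{and}\qquad S(y)\ll\varepsilon^2 .
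\end{equation}

For large $x$ we have $\langle x\rangle\neq0$, and (\ref{Conj}) gives $1\leq|\Nm_{K/\Q}\langle x\rangle|\ll xS(x)^{D/2}$. Also $S(x)>0$ for every $x>0$, because $\omega_1^*/\omega_2^*$ is irrational. Thus
\begin{equation}
\label{Lower}
S(x)\gg w^2\geq1/x\qquad(x\geq1),
\end{equation}
which proves $1^0$.

\Part{2} {\bf The function \boldmath$W_z$.}

\Case{a} {\it Polynomials in the conjugates.}
Take variables $X_i,Y_i$ for $i\in\Z/d\Z$. For a polynomial $\Phi$ in them and $u,v\in K$, let $\Phi[u,v]$ be its value at $X_i=u^{(i)}$, $Y_i=v^{(i)}$. In the next formula $i'$ runs over the $e$ indices congruent to $i$ modulo $f$. For $0\leq j\leq\ell$ put
$$
N_i=\prod_{i'}X_{i'}^m,\qquad
A_{j,i}=\sum_{i'}\beta_j^{(i')}\,Y_{i'}\,\frac{N_i}{X_{i'}^m}.
$$
These are homogeneous polynomials of degrees $me$ and $me-m+1$. Further, put
\begin{gather*}
E_{j,i}=A_{j,i}N_{i+1}-A_{j,i+1}N_i\quad(0\leq j\leq\ell),\\
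E_{\ell+1,i}=\Pi^*(A_{0,i},\ldots,A_{\ell,i}),\qquad
E_{\ell+2,i}=z^{-1}A_{1,i}-A_{0,i},\\
Z_1=X_1^{s-me}A_{0,1},\qquad Z_2=X_1^{s-me}N_1 .
\end{gather*}
All of them are homogeneous, with $\deg E_{j,i}\leq\Delta me$, $\deg Z_1=s-m+1$ and $\deg Z_2=s$. The variables $X_0,Y_0$ do not occur in $Z_1$, in $Z_2$, or in $E_{j,i}$ for $1\leq i\leq f-2$.

Let $u$ be a unit of $\OO_K$ and let $v\in\OO_K$. Put
$$
\nu=\Nm_{K/F}(u)^m\in\OO_F,\qquad a_j=\phi_j(vu^{-m})\in\OO_F .
$$
Then $N_i[u,v]=\tau^i(\nu)$ and $A_{j,i}[u,v]=\tau^i(\nu a_j)$. Consequently $E_{j,i}[u,v]=\tau^i(\epsilon_j)$, where
\begin{equation}
\label{Eps}
\begin{gathered}
\epsilon_j=\nu\,\tau(\nu)\big(a_j-\tau(a_j)\big)\quad(0\leq j\leq\ell),\\
\epsilon_{\ell+1}=\nu^{\Delta}\,\Pi^*(a_0,\ldots,a_\ell),\qquad
\epsilon_{\ell+2}=\nu\,(z^{-1}a_1-a_0).
\end{gathered}
\end{equation}
We also have $Z_1[u,v]=\tau(a_0)Z_2[u,v]$.

\Case{b} {\it Evaluation by sines and cosines.}
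Let $R=2e(s+1)$. Let $\chi(y)$ be the Maclaurin polynomial of $\arcsin$ of degree $R-1$, evaluated at $\sin y$. It is odd and $2\pi$-periodic, and $\chi(\theta)=\theta+O(|\theta|^R)$ for $|\theta|\leq\pi$.

To obtain rational coefficients we also approximate the constants from $K$. Let $I$ be the Hermite interpolation polynomial which, at each conjugate $\xi'$ of $\xi$, has value $\xi'$ and vanishing derivatives of orders $1,\ldots,R-1$. By uniqueness it is Galois invariant, so it has rational coefficients. Write each $\alpha\in K$ as $\psi_\alpha(\xi)$, where $\psi_\alpha\in\Q[y]$ has degree less than $[\Q(\xi):\Q]$. Put
$$
C(x)=2\cos(\omega_1^*x/p),\qquad\widetilde\alpha=\psi_\alpha\big(I(C(x))\big).
$$
The map $\alpha\mapsto\widetilde\alpha$ is $\Q$-linear. For $i\neq0$ put
$$
U_i=-\sum_j\widetilde{\omega_j^{(i)}}\,\chi(\omega_j^*x),\qquad
V_i=-\sum_j\widetilde{\omega_j^{(i)}}\,\chi\big(\omega_j^*h(x)\big).
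$$
If $\Phi$ is one of the above polynomials without $X_0,Y_0$, let $\widehat\Phi$ be the function of $x$ obtained by replacing $X_i,Y_i$ by $U_i,V_i$ and each coefficient $\alpha$ by $\widetilde\alpha$.

Call $x\geq1$ {\it admissible} if
$$
k_1(x)\equiv\pm1\pmod p,\qquad S(x)\leq w^{1/e},\qquad S(h(x))\leq w^{1/e}.
$$
For such $x$ put $u=\langle x\rangle$ and $v=\langle h(x)\rangle$. All the numbers $|\theta_j(x)|^R$ and $|\theta_j(h(x))|^R$ are $O(w^{s+1})$. Moreover $C(x)=\xi+O(|\theta_1(x)|)$, so $\widetilde\alpha=\alpha+O(w^{s+1})$ for each fixed $\alpha$. By (\ref{Conj}), the numbers $u^{(i)},v^{(i)}$ with $i\neq0$ are bounded, and
\begin{equation}
\label{Read}
\begin{gathered}
U_i=2\pi u^{(i)}+O(w^{s+1}),\qquad V_i=2\pi v^{(i)}+O(w^{s+1}),\\
\widehat\Phi=(2\pi)^{\deg\Phi}\,\Phi[u,v]+O(w^{s+1}).
\end{gathered}
\end{equation}
This is uniform in $z$, since $z$ enters only through the factor $z^{-1}\leq1$.

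\Case{c} {\it Definition of $W_z$.}
Fix a rational $q>0$ such that
$$
\kappa=q\,(2\pi)^{\gamma d}\quad\mbox{satisfies}\quad 2^{-\gamma}<\kappa<1 .
$$
Let $M$ be a large integer. The requirements on $M$ appear in $3^0$ and $4^0$, and they do not depend on $z$. Choose rationals $q_1,q_2$ with
$$
|q_1-\xi|\leq1/M,\qquad|q_2(2\pi)^{1-m}-1|\leq1/M .
$$
Define
\begin{equation}
\label{W}
\begin{aligned}
W_z(x)={}&\frac qD\sum_{i\neq0}U_i^{2s}+S(x)^{s+1}+S(h(x))^{e(s+1)}
+\sum_{j=0}^{\ell+2}\,\sum_{i=1}^{f-2}\widehat E_{j,i}^{\;2}\\
&+M\big(C(x)-q_1\big)^2S(x)^s+M\big(q_2\widehat Z_1-\widehat Z_2\big)^2 .
\end{aligned}
\end{equation}
Every term is non-negative.

Regard $y=h(x)$ as an independent variable. Then $W_z$ is a rational linear combination of sines and cosines of $\lambda x+\mu y$ with $\lambda,\mu\in K$. Under $(x,y)\mapsto(-x,-y)$, the functions $S$, $C$, $\widetilde\alpha$ are even and $U_i,V_i$ are odd. Since $m$ is odd, the degrees of $Z_1$ and $Z_2$ have the same parity. So $W_z$ is even, and it is a cosine sum. It is a polynomial of degree at most two in $z^{-1}$. This proves $2^0$.

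For later use we note that, if $x$ is admissible and $u$ is a unit, then (\ref{Read}) gives
\begin{equation}
\label{ZZ}
q_2\widehat Z_1-\widehat Z_2=(2\pi)^sZ_2[u,v]\,\big(q_2(2\pi)^{1-m}\tau(a_0)-1\big)+O(w^{s+1}).
\end{equation}

\Part{3} {\bf A small value gives a solution.}
Suppose that $x\geq Lz^f$, with $L$ large, and that $W_z(x)\leq w^{2s}$. Then each term of (\ref{W}) is at most $w^{2s}$.

\Case{a} {\it The point $x$ is admissible.}
Since $2s/(s+1)\geq1$, we get $S(x)\leq w\leq w^{1/e}$ and $S(h(x))\leq w^{1/e}$. By (\ref{Lower}) and the term containing $C(x)$, we have $|C(x)-\xi|\ll M^{-1/2}$. If $k_1(x)\not\equiv\pm1\pmod p$, then $\omega_1^*x/p$ is at distance at least $\pi/p$ from $\pm2\pi/p+2\pi\Z$, and so $|C(x)-\xi|\gg1$. For large $M$ this is impossible. Hence $x$ is admissible, and (\ref{Read}) holds with $u=\langle x\rangle$ and $v=\langle h(x)\rangle$.

\Case{b} {\it The number $u$ is a unit.}
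The first term of (\ref{W}) gives $U_i\ll w$, and hence $u^{(i)}\ll w$ for $i\neq0$. By the inequality of arithmetic and geometric means it also gives
$$
\prod_{i\neq0}|U_i|\leq q^{-D/(2s)}w^D=q^{-1/\gamma}x^{-1}.
$$
Using (\ref{Conj}) and (\ref{Read}), we obtain
$$
(2\pi)^d\,|\Nm_{K/\Q}(u)|\leq\big(x+O(1)\big)\big(q^{-1/\gamma}x^{-1}+O(w^{D+1})\big)=q^{-1/\gamma}+O(w).
$$
Thus $|\Nm_{K/\Q}(u)|\leq\kappa^{-1/\gamma}+O(w)<2$. Since $u\neq0$, it is a unit.

Now $\prod_{i\neq0}|u^{(i)}|=1/|u|\asymp w^D$, and each factor is $O(w)$. Hence $|u^{(i)}|\asymp w$ for every $i\neq0$, and
\begin{equation}
\label{Zsize}
|Z_2[u,v]|\asymp w^s .
\end{equation}

\Case{c} {\it All the numbers $\epsilon_j$ vanish.}
By (\ref{Eps}), $z\epsilon_j\in\OO_F$. The conjugates of $\epsilon_j$ are $E_{j,i}[u,v]$ for $0\leq i\leq f-1$. For $1\leq i\leq f-2$, formulas (\ref{W}) and (\ref{Read}) give $E_{j,i}[u,v]\ll w^s=x^{-\gamma/2}$. For the two remaining indices we have $E_{j,i}[u,v]\ll x^{b}$, because all conjugates of $u$ and $v$ are $O(x^m)$. By (\ref{Par}),
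$$
|\Nm_{F/\Q}(z\epsilon_j)|\ll z^fx^{2b-\gamma(f-2)/2}\leq z^f/x\leq1/L .
$$
This norm is an integer, so it is zero for large $L$. Hence every $a_j$ is fixed by $\tau$, and
$$
a_0,\ldots,a_\ell\in\Z,\qquad\Pi^*(a_0,\ldots,a_\ell)=0,\qquad a_1=za_0 .
$$

\Case{d} {\it We have $a_0=1$.}
The last term of (\ref{W}), together with (\ref{ZZ}) and (\ref{Zsize}), gives
$$
|\,q_2(2\pi)^{1-m}a_0-1\,|\ll M^{-1/2}+w .
$$
Here $a_0$ is an integer and $q_2(2\pi)^{1-m}=1+O(1/M)$. For large $M$ and $L$ it follows that $a_0=1$. Therefore $\Pi(z,a_2,\ldots,a_\ell)=0$ and $z\in\HH$. This proves $3^0$.

\Part{4} {\bf A solution gives small values.}
Let $z\in\HH$. Take integers $a_0=1$, $a_1=z$, $a_2,\ldots,a_\ell$ with $\Pi^*(a_0,\ldots,a_\ell)=0$, and take $c_0\in\OO_K$ with $\phi(c_0)=(a_0,\ldots,a_\ell)$. We write $\ll_*$ when the implied constant may also depend on $c_0$.

\Case{a} {\it Choice of $u$.}
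The squares of the units congruent to $1$ modulo $p\,\OO_K$ form a subgroup of finite index in $\OO_K^{\times}$. By Dirichlet's unit theorem, their vectors $(\log u^{(i)})_i$ form a full lattice in the hyperplane of vectors with sum zero. By Dirichlet's approximation theorem, there is a sequence of integers $t\rightarrow\infty$ along which the distance of $t\,(D,-1,\ldots,-1)$ from this lattice tends to $0$. We obtain a sequence of units with
\begin{equation}
\label{Units}
u\rightarrow+\infty,\qquad u\equiv1\pmod{p\,\OO_K},\qquad u^{(i)}u^{1/D}\rightarrow1\quad(i\neq0).
\end{equation}
From now on $u$ is a sufficiently large member of this sequence.

\Case{b} {\it Choice of $v$ and $x$.}
The numbers $h(2\pi u)/(2\pi u^m)-c_0$ are bounded. We approximate them by Proposition~\ref{Transfer}, applied to a $\Z$-basis of $\Lambda\subset\R$, with $B=u^{(m-1/e)/D}$. This gives $c\in c_0+\Lambda$ such that all conjugates of $c$ are $\ll_*B$ and
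$$
\Big|\,c-\frac{h(2\pi u)}{2\pi u^m}\,\Big|\ll_*B^{2-r}.
$$
Put $v=u^mc$. Then $\phi_j(vu^{-m})=a_j$, and
\begin{equation}
\label{Vsmall}
v^{(i)}\ll_*u^{-m/D}B=u^{-1/(eD)}\qquad(i\neq0).
\end{equation}
Further, $|2\pi v-h(2\pi u)|\ll_*u^{\sigma}$ with $\sigma=m-(m-1/e)(r-2)/D$. We have
$$
\frac{r-2}{D}\geq\frac{r-2}{d}=1-\frac{\ell+1}{e}-\frac2d\geq1-\frac{\ell+3}{e},
$$
so (\ref{Par}) gives
$$
\sigma\leq\frac{1+m(\ell+3)}{e}<\eta-\frac1e\leq\eta-\frac1D .
$$
On the interval $|x-2\pi u|\leq u^{-1/D}$ we have $h'\geq u^{\eta}$. So $h$ takes there every value within $u^{\eta-1/D}$ of $h(2\pi u)$. Hence there is $x$ with
\begin{equation}
\label{Xchoice}
|x-2\pi u|\leq u^{-1/D},\qquad h(x)=2\pi v .
\end{equation}

\Case{c} {\it The value $W_z(x)$.}
We have $u^{-1/D}/w\rightarrow(2\pi)^{1/D}$. By (\ref{Conv}) and (\ref{Units})--(\ref{Xchoice}),
$$
\langle x\rangle=u,\qquad\langle h(x)\rangle=v,\qquad S(x)\ll w^2,\qquad S(h(x))\ll_*w^{2/e}.
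$$
Since $\omega_1=1$ and $u\equiv1\pmod{p\,\OO_K}$, we have $k_1(x)\equiv1\pmod p$. Thus $x$ is admissible.

We estimate the terms of (\ref{W}) as $u\rightarrow\infty$. By (\ref{Read}) and (\ref{Units}), the first term is
$$
\big(q\,(2\pi)^{2s+2s/D}+o(1)\big)w^{2s}=\big(\kappa+o(1)\big)w^{2s}.
$$
The second and third terms are $\ll_*w^{2s+2}$. All the numbers (\ref{Eps}) vanish, so the fourth term is $O(w^{2s+2})$ by (\ref{Read}). For the last two terms, note that
$$
|C(x)-q_1|\leq1/M+O(w),\qquad S(x)^s\ll w^{2s},\qquad q_2\widehat Z_1-\widehat Z_2\ll(1/M+w)\,w^s,
$$
where the last estimate follows from (\ref{ZZ}) with $a_0=1$. Each of these two terms is therefore $\ll M(1/M+w)^2w^{2s}$. Altogether,
$$
\limsup x^{\gamma}W_z(x)\leq\kappa+O(1/M),
$$
with an implied constant independent of $z$ and $c_0$. For large $M$ the right side is less than $1$. Finally, $x^{\gamma}S(x)^{s+1}\ll w^2\rightarrow0$. This proves $4^0$.

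\end{document}
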